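# The Exact Capacity of One-Bit, Quantized and Sparse Linear Associative Memories

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many facts a linear associative memory can recall when its $d\times d$ weight matrix must be compressed. There are $n$ facts, $k$ possible answers, and Gaussian embeddings. For real weights and $k=n$, the threshold for recalling every fact is known to be $d^2=2n\log n$. We prove that for weights in $\{\pm1\}$ the threshold is $d^2=\pi n\log k$, and that a polynomial-time algorithm attains it. We also find the thresholds for any fixed number of quantization levels, for any fixed fraction of nonzero weights, and for the best code with $R$ bits per weight. All of them follow one law: a centered weight format that approximates a Gaussian matrix with relative squared error $D$ keeps a fraction $1-D$ of the capacity. As a consequence, $(1+\varepsilon)n\log_2k$ bits of weights suffice to store the facts, which matches the counting bound.

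## 1 Introduction

Language models keep a large number of facts in their weights, and those weights are usually quantized or pruned before deployment. Allen-Zhu and Li (2024) measured the effect of quantization on stored knowledge. They found almost no loss at eight bits per weight and a large loss at four. Such an experiment cannot tell whether a loss is due to the rounding method or is forced by the weight format. To decide this, one needs the largest number of facts that *any* weights in the format can recall.

The standard theoretical model of factual recall is the linear associative memory, in which one matrix maps the embedding of a key to a score for each answer (Cabannes et al., 2024; Nichani et al., 2024). Its capacity with real weights was recently determined by Barnfield et al. (2026). The compressed case has remained open. How many facts fit in one-bit weights? Can a sign matrix of optimal capacity be found efficiently? How much does pruning cost? What is the best use of a given number of bits? The feasible sets in these questions are non-convex and often discrete. To our knowledge, no sharp threshold was known for any finite alphabet.

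We answer all four questions, starting from an idea of Ghane, Akhtiamov and Hassibi (2024). They showed that strong regularization turns a multiclass regression classifier into a coordinatewise function of a Gaussian vector, and that the $\ell_\infty$ regularizer makes this function the sign. We apply the same construction to associative memories. We prove that it is asymptotically optimal among all sign matrices, and that a small correction makes it recall every fact.

In particular, one-bit weights keep exactly $2/\pi$ of the capacity, and sixteen well-chosen levels keep about $99\%$. The analysis needs no convexity or continuity, so it extends to general sets of weight matrices. It also allows many facts to share an answer.

## 2 Related works

Nichani et al. (2024) prove that the Hebbian memory recalls $n$ facts with distinct answers when $d^2\gg n\log^4n$. They also show that about $n\log_2k$ bits are necessary, and match this bound up to polylogarithmic factors. Corollary 4.2 below closes that gap, including the constant.

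Giorlandino et al. (2026) study the capacity with real weights through a decoupled model, and extend their calculation to rank constraints. Barnfield et al. (2026) prove the threshold $d^2=2n\log n$ for real weights. These are the closest works to ours. The picture of a correct score that must clear the maximum of its competitors comes from this line of work. Our proofs do not use their results, and they recover that threshold as a special case.

Compressed synapses have a long history in the statistical physics of Hopfield networks. Sompolinsky (1986), Chechik et al. (1998) and Mimura et al. (2002) predict that a nonlinear Hebbian rule acts through its correlation with the linear one. The square of that correlation is our quantity $\kappa(q)$. For very sparse patterns, the replica calculations of Gutfreund and Stein (1990) and Feng and Brunel (2021) predict that the best binary synapses lose a factor $2/\pi$. These calculations concern a different model and are not rigorous.

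Li, Schramm and Zhou (2025) prove that linear programming followed by rounding asymptotically attains the capacity of the binary perceptron as the margin grows. In that model the constraints are independent and the margin is prescribed. Here all $n(k-1)$ constraints are built from $n+k$ vectors, and the level that a correct score must exceed depends on the weights. Controlling that level for all weight matrices at once is the main step of our converse.

## 3 Setup and preliminaries

### 3.1 The linear associative memory

Fact $i\in[n]$ has a key $v_i\in\mathbb R^d$ and an answer $y_i\in[k]$. Answer $j$ has an embedding $u_j\in\mathbb R^d$. A matrix $W\in\mathbb R^{d\times d}$ *recalls* fact $i$ if
$$u_{y_i}^TWv_i>u_j^TWv_i\qquad\text{for all }j\ne y_i .$$

### 3.2 Weight formats

A *format* is a sequence of nonempty closed sets $\mathcal W=\mathcal W_d\subseteq\mathbb R^{d\times d}$, fixed before the embeddings are drawn. Recall is invariant under positive scaling, so we take $\mathcal W$ to contain all nonnegative multiples of its elements. Let $\mathrm{Rec}(\mathcal W)$ be the largest fraction of the facts recalled by a single $W\in\mathcal W$.

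Let $Z$ be a standard Gaussian $d\times d$ matrix, and let $\mathrm{dist}$ denote Frobenius distance. Define
$$\overline D=\limsup_{d\to\infty}\frac{\mathbb E\,\mathrm{dist}^2(Z,\mathcal W)}{d^2},\qquad \underline D=\liminf_{d\to\infty}\ \inf_{L\in\mathbb R^{d\times d}}\frac{\mathbb E\,\mathrm{dist}^2(Z+L,\mathcal W)}{d^2}.$$
We call the format *centered* if $\underline D=\overline D$, so that a deterministic translation does not improve it. In that case its *efficiency* is $\kappa=1-\overline D$.

### 3.3 Probabilistic tools

We use the following results, in which $C$ is an absolute constant. The first four are standard; see, for example, Vershynin (2018).

- **(T1)** A 1-Lipschitz function of a standard Gaussian vector has variance at most 1, and deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$. A standard Gaussian $a\times b$ matrix has expected operator norm at most $\sqrt a+\sqrt b$.
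- **(T2)** Let $x,x'$ be independent standard Gaussian vectors and $t\ge1$. Each of $|x^TMx-\operatorname{tr}M|$ and $|x^TMx'|$ exceeds $Ct\|M\|_F$ with probability at most $2e^{-t}$ (Hanson–Wright).
- **(T3)** For a centered Gaussian vector $X$ with unit variances, increasing the correlations does not decrease $\mathbb P(\max_jX_j\le t)$ (Slepian).
- **(T4)** For $N$ i.i.d. points in $\mathbb R^d$, the largest difference between the empirical and true measure of a halfspace has expectation at most $C\sqrt{d/N}$.
- **(T5)** Independent positive semidefinite $p\times p$ matrices $T_j$ satisfy $\mathbb E\|\sum T_j\|_{op}\le2\|\sum\mathbb ET_j\|_{op}+C\log(2p)\,\mathbb E\max_j\|T_j\|_{op}$ (Tropp, 2016).
- **(T6)** The $d\times d$ matrices of rank at most $r$ and Frobenius norm 1 have an $\varepsilon$-net of size at most $(9/\varepsilon)^{(2d+1)r}$ (Candès and Plan, 2011).

### 3.4 Overview of approach

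For a set $S$ of facts, let $U_S$ and $V_S$ have rows $u_{y_i}^T$ and $v_i^T$ for $i\in S$. Let $\bar U_S=U_S(U_S^TU_S)^{-1/2}$, with rows $\bar u_i^T$, and put
$$Z_S=\bar U_S^TV_S .$$
Regressing the whitened answers on the keys gives the loss
$$\sum_{i\in S}\|Wv_i-\bar u_i\|^2=\|WV_S^T\|_F^2-2\langle W,Z_S\rangle+d .$$
Under strong regularization the quadratic term is negligible. In particular, on a small enough $\ell_\infty$ ball the minimizer is a multiple of $\mathrm{sign}(Z_S)$.

Ghane et al. (2024) analyze their classifier after a rotation of the sample space that confines the labels to a few coordinates. The analogous rotation gives the following lemma, under the assumptions of Section 4.1.

**Lemma 3.1.** *Fix $\sigma>0$ and a deterministic set $S$ with $|S|\ge\sigma n$. Then $Z_S$ is standard Gaussian and independent of $u=(u_1,\dots,u_k)$. Let $W$ be any measurable function of $Z_S$ with $\|W\|_F=1$. With probability tending to one, uniformly in $i\in S$ and $j\in[k]$,*
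$$u_j^TWv_i=\mathbf 1\{j=y_i\}\frac{\langle W,Z_S\rangle}{\sqrt{|S|}}+\lambda_i\,u_j^TWg_i+o(1).\tag{1}$$
*Here $\lambda_i\in[0,1]$ is a function of $u$, and each $g_i$ is a standard Gaussian vector independent of $(u,Z_S)$.*

Suppose that $S=[n]$ and $\langle W,Z_S\rangle\approx\sqrt\kappa\,d$. Then the correct score is about $\sqrt{\kappa d^2/n}$ and its largest competitor is about $\sqrt{2\log k}$. This suggests the threshold $\kappa d^2=2n\log k$.

Two tasks remain. First, a matrix chosen with full knowledge of the data might do better by suppressing the competitors. We rule this out by bounding the sum of the winning scores from both sides, uniformly over the format (Appendix B). Second, our construction may miss a few facts. We store those again in a small reserved corner of the matrix (Appendix D).

## 4 Main Results

### 4.1 Assumptions and notation

All results assume the following.

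- **(A1)** The vectors $u_j$ and $v_i$ are independent $\mathcal N(0,I_d)$.
- **(A2)** The answers $y_i$ are deterministic, $k\le n$, and no answer belongs to more than $d^{1-c}$ facts, for a fixed $c\in(0,1)$.
- **(A3)** $n\log k/d^2\to\alpha\in(0,\infty)$ as $d\to\infty$.

The one-to-one model is the case $k=n$, $y_i=i$. The assumptions imply that $n\asymp d^2/\log d$ and, for large $d$, that $d^{1+c/2}\le k\le d^2$.

We write w.h.p. for "with probability tending to one". The notation $\tilde O$ hides constants and powers of $\log d$. A standard normal variable $g$ has density $\varphi$ and upper tail $Q$.

### 4.2 The optimal format for a given number of bits

**Theorem 4.1.** *Let $R>0$ and $\alpha_R=(1-2^{-2R})/2$. Consider formats that consist of the nonnegative multiples of at most $2^{Rd^2}$ matrices.*

1. *Every such format satisfies $\mathrm{Rec}(\mathcal W)\le\alpha_R/\alpha+o(1)$ w.h.p.*
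2. *If $\alpha<\alpha_R$, there is such a format in which a polynomial-time algorithm w.h.p. finds a matrix that recalls all facts.*

Throughout, algorithms are randomized and work in real arithmetic, with one matrix square root.

At the threshold, the ratio of $Rd^2$ to $n\log_2k$ is $2R\log2/(1-2^{-2R})$. This tends to 1 as $R\to0$, which gives the following.

**Corollary 4.2.** *For every $\varepsilon>0$, there is a load $\alpha$ at which all facts can w.h.p. be recalled by a weight matrix described by $(1+\varepsilon)n\log_2k$ bits. The matrix is decoded from these bits without reference to the embeddings.*

### 4.3 The capacity of a general format

The next theorem reduces recall to the approximation of a Gaussian matrix.

**Theorem 4.3.** *Every format satisfies $\mathrm{Rec}(\mathcal W)\le(1-\underline D)/(2\alpha)+o(1)$ w.h.p. If the format is centered with efficiency $\kappa$, then*
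$$\mathrm{Rec}(\mathcal W)\longrightarrow\min\Big\{1,\frac{\kappa}{2\alpha}\Big\}\qquad\text{in probability}.$$

To recall every fact, and to do so efficiently, we use a codebook $\mathcal C\subset\mathbb R^\ell$ of fixed block length $\ell$. A *$\mathcal C$-matrix* is a matrix whose rows are concatenations of codewords. The last codeword of each row is truncated if $\ell$ does not divide $d$.

**Theorem 4.4.** *Let $\mathcal C\subset\mathbb R^\ell$ be finite, with 0 in the interior of its convex hull. Let $q:\mathbb R^\ell\to\mathcal C$ be measurable, with $\mathbb Eq(z)=0$ and $\mathbb E\langle q(z),z\rangle>0$ for $z\sim\mathcal N(0,I_\ell)$. Put*
$$\kappa(q)=\frac{(\mathbb E\langle q(z),z\rangle)^2}{\ell\,\mathbb E\|q(z)\|^2}.$$
*If $\alpha<\kappa(q)/2$, a polynomial-time algorithm w.h.p. finds a $\mathcal C$-matrix that recalls all $n$ facts.*

### 4.4 Main Theorems

We say that a format has *threshold* $\alpha_*$ if both of the following hold:

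- For $\alpha<\alpha_*$, a polynomial-time algorithm w.h.p. finds a matrix in the format that recalls all facts.
- For $\alpha>\alpha_*$, we have $\mathrm{Rec}(\mathcal W)\to\alpha_*/\alpha<1$ in probability.

Such a format has no gap, at leading order, between what is possible and what is efficiently computable.

**Theorem 4.5 (Quantization).** *Sign matrices have threshold $1/\pi$. More generally, for fixed $K\ge2$, the matrices with at most $K$ distinct entries have threshold $(1-D_K)/2$, where*
$$D_K=\min_{a_1,\dots,a_K\in\mathbb R}\mathbb E\min_l(g-a_l)^2 .$$

The $K$ levels may be learned from the data. Since $D_2=1-2/\pi$, learning two levels is no better than using $\pm1$. Letting $K$ grow, and using Theorem 4.3 for the converse, gives the threshold $1/2$ for real weights.

**Theorem 4.6 (Sparsification).** *Let $s\in(0,1)$ and define $\tau$ by $2Q(\tau)=s$. The matrices with at most $sd^2$ nonzero entries have threshold $s/2+\tau\varphi(\tau)$.*

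As $s\to0$ this threshold is asymptotic to $s\log(1/s)$. The information stored per remaining weight therefore grows without bound.

## 5 Numerical Values

The table evaluates the formulas above; it does not report simulations. The values of $D_K$ are those of Max (1960). The last column is $n\log_2k/d^2$ at the threshold.

| Format | Fraction of capacity kept | $d^2/(n\log k)$ at threshold | Bits recalled per weight |
|---|---|---|---|
| Real weights | 1 | 2 | 0.72 |
| 16 levels | 0.99 | 2.02 | 0.71 |
| 4 levels | 0.88 | 2.27 | 0.64 |
| 3 levels | 0.81 | 2.47 | 0.58 |
| Best code with $R=1$ | 0.75 | 2.67 | 0.54 |
| Signs | $2/\pi$ | $\pi$ | 0.46 |
| 50% nonzero | 0.93 | 2.15 | 0.67 |
| 10% nonzero | 0.44 | 4.55 | 0.32 |

## 6 Conclusion

We determined the capacity of linear associative memories with one-bit, multi-level, sparse and optimally coded weights, and showed that each capacity is attained in polynomial time. In every case the fraction of capacity lost equals the Gaussian approximation error of the format.

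The results concern a single linear layer with Gaussian embeddings. For formats that are not centered, such as nonnegative weights, Theorem 4.3 gives only an upper bound. Such formats, learned embeddings and nonlinear memories remain to be studied.

## References

- Z. Allen-Zhu and Y. Li (2024). Physics of language models: Part 3.3, knowledge capacity scaling laws. arXiv:2404.05405.
- N. Barnfield, J. Kim, E. Nichani, J. D. Lee and Y. M. Lu (2026). Sharp capacity thresholds in linear associative memory: from top-1 retrieval to tail-average learning. arXiv:2605.05189.
- V. Cabannes, E. Dohmatob and A. Bietti (2024). Scaling laws for associative memories. ICLR.
- E. Candès and Y. Plan (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. IEEE Trans. Inf. Theory.
- G. Chechik, I. Meilijson and E. Ruppin (1998). Synaptic pruning in development: a computational account. Neural Computation.
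- T. Cover and J. Thomas (2006). *Elements of Information Theory*, 2nd ed., Chapter 10.
- Y. Feng and N. Brunel (2021). Storage capacity of networks with discrete synapses and sparsely encoded memories. arXiv:2112.06711.
- R. Ghane, D. Akhtiamov and B. Hassibi (2024). One-bit quantization and sparsification for multiclass linear classification via regularized regression. arXiv:2402.10474.
- A. Giorlandino, S. Goldt and A. Maillard (2026). Factual recall in linear associative memories: sharp asymptotics and mechanistic insights. arXiv:2605.10795.
- H. Gutfreund and Y. Stein (1990). Capacity of neural networks with discrete synaptic couplings. J. Phys. A.
- S. Li, T. Schramm and K. Zhou (2025). Discrepancy algorithms for the binary perceptron. STOC.
- J. Max (1960). Quantizing for minimum distortion. IRE Trans. Inf. Theory.
- K. Mimura, T. Kimoto and M. Okada (2002). Synapse efficiency diverges due to synaptic pruning following over-growth. arXiv:cond-mat/0207545.
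- E. Nichani, J. D. Lee and A. Bietti (2024). Understanding factual recall in transformers via associative memories. arXiv:2412.06538.
- H. Sompolinsky (1986). Neural networks with nonlinear synapses and a static noise. Phys. Rev. A.
- J. Tropp (2016). The expected norm of a sum of independent random matrices: an elementary approach. High Dimensional Probability VII.
- R. Vershynin (2018). *High-Dimensional Probability*.

## A Proof of Lemma 3.1

By (T1), w.h.p. every $u_j$ and $v_i$ has norm at most $2\sqrt d$. We use this in all the proofs.

**The decomposition.** By (A2), $S$ contains more than $d+1$ distinct answers for large $d$. Hence almost surely $U_S$ has full column rank, even after deleting a row.

Given $u$, the matrix $\bar U_S$ is fixed and has orthonormal columns. So $Z_S$ is standard Gaussian and independent of $(I-\bar U_S\bar U_S^T)V_S$. The row of the latter matrix indexed by $i$ has law $\mathcal N(0,\lambda_i^2I)$, where $\lambda_i^2=1-\|\bar u_i\|^2>0$. Write this row as $\lambda_ig_i$. The conditional law of $(Z_S,g_i)$ does not depend on $u$, which proves the independence claims. We also have
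$$v_i=Z_S^T\bar u_i+\lambda_ig_i .$$

**The whitening is close to the identity.** Write $\Sigma_S=U_S^TU_S/|S|=\sum_j\pi_ju_ju_j^T$, where $\pi_j$ is the fraction of $S$ with answer $j$. Then
$$\sum_j\pi_j^2\le\pi_*:=\max_j\pi_j=\tilde O(d^{-1-c}).\tag{2}$$
Bernstein's inequality on a $1/4$-net of the unit sphere gives, w.h.p.,
$$\|\Sigma_S-I\|_{op}=O\big(\sqrt{d\pi_*}+d\pi_*\big)=\tilde O(d^{-c/2}).\tag{3}$$

**The scores.** Let $M=WZ_S^T/\sqrt{|S|}$. This matrix is independent of $u$, and w.h.p. $\|M\|_F\le\|Z_S\|_{op}/\sqrt{|S|}=\tilde O(d^{-1/2})$. We have
$$u_j^TWZ_S^T\bar u_i=u_j^TMu_{y_i}+u_j^TM(\Sigma_S^{-1/2}-I)u_{y_i}.$$
By (T2) and a union bound, the first term equals $\mathbf 1\{j=y_i\}\operatorname{tr}M+\tilde O(d^{-1/2})$ for all $i,j$. By (T1), $\max_j\|M^Tu_j\|=\tilde O(d^{-1/2})$, so (3) bounds the second term by $\tilde O(d^{-c/2})$. Finally, $\operatorname{tr}M=\langle W,Z_S\rangle/\sqrt{|S|}$. ∎

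## B Sandwiching Lemmas

Let $r=\lfloor d/\log d\rfloor$. For $\|W\|_F=1$, use the singular value decomposition to write $W=W_1+W_2$, where $W_1$ carries the $r$ largest singular values. Then $\|W_2\|_{op}\le r^{-1/2}$, and the row spaces of $W_1$ and $W_2$ are orthogonal. Put
$$\varrho(W)=\|W_2\|_F,\qquad h(x)=\max_{j\in[k]}\langle u_j,x\rangle .$$
The function $\varrho$ is the distance to the matrices of rank at most $r$, so it is 1-Lipschitz. If $W$ recalls all facts in $S$, then
$$\sum_{i\in S}h(Wv_i)=\langle W,U_S^TV_S\rangle.\tag{4}$$
After a preliminary lemma, we bound the right side of (4) from above and the left side from below.

**Lemma B.1.** *The following hold w.h.p.*

- *(a) For every matrix $\Gamma$, $\ \sum_j(u_j^T\Gamma u_j-\operatorname{tr}\Gamma)^2\le d^2\log^2d\,\|\Gamma\|_F^2$.*
- *(b) For every unit vector $z$ and every $t$, the fraction of $j$ with $\langle u_j,z\rangle\ge t$ is within $d^{-c/5}$ of $Q(t)$. The same holds for the $v_i$.*
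- *(c) For every unit vector $z$ and every $t\ge6\sqrt{\log k}$, at most $4d/t^2$ indices $j$ satisfy $\langle u_j,z\rangle\ge t$.*

*Proof.* (a) Let $x_j=\mathrm{vec}(u_ju_j^T-I)$. Then $\|\mathbb Ex_jx_j^T\|_{op}=2$ and $\mathbb E\max_j\|x_j\|^2=O(d^2)$. By (T5), $\mathbb E\|\sum x_jx_j^T\|_{op}=O(d^2\log d)$. Apply Markov's inequality.

(b) This follows from (T4) and Markov's inequality, since $n\ge k\ge d^{1+c/2}$.

(c) By (T1) and a union bound, w.h.p. the following holds for every nonempty $J\subseteq[k]$: the matrix with rows $(u_j)_{j\in J}$ has operator norm at most $\sqrt d+3\sqrt{|J|\log k}$. For the set $J$ of indices in question, that norm is at least $t\sqrt{|J|}$. Hence $t\sqrt{|J|}/2\le\sqrt d$. ∎

**Lemma B.2.** *Fix a format and constants $\sigma>0$, $B\ge1$. W.h.p., uniformly over $|S|\ge\sigma n$ and over matrices $L$ of rank at most $r$ with $\|L\|_F\le Bd$,*
$$\|Z_S\|_F=d+o(d),\qquad\langle L,Z_S\rangle=o(d^2),\qquad\mathrm{dist}^2(Z_S+L,\mathcal W)\ge(\underline D-o(1))d^2.\tag{5}$$
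*Moreover, w.h.p., uniformly over $|S|\ge\sigma n$ and $W\in\mathcal W$ with $\|W\|_F=1$,*
$$\langle W,U_S^TV_S\rangle\le\Big(\varrho(W)\sqrt{1-\underline D}+o(1)\Big)\,d\sqrt{|S|}.\tag{6}$$

*Proof.* Fix $\varepsilon>0$. There are at most $2^n=e^{o(d^2)}$ sets $S$. By (T6), together with a grid for the norm, the matrices $L$ have an $\varepsilon d$-net of size $e^{o(d^2)}$.

For fixed $S$ and $L$, the quantities $\|Z_S\|_F$, $\langle L,Z_S\rangle/(Bd)$ and $\mathrm{dist}(Z_S+L,\mathcal W)$ are 1-Lipschitz functions of a standard Gaussian matrix. Their means are $d+o(d)$, zero, and at least $(\sqrt{\underline D}-o(1))d$. Each deviates by $\varepsilon d$ with probability at most $2e^{-\varepsilon^2d^2/2}$. A union bound covers all $S$ and all net points, and passing to a general $L$ costs $O(\varepsilon d)$. Since $\varepsilon$ is arbitrary, (5) follows.

Now let $W\in\mathcal W$ have norm 1, and let $t\in[1/B,B]$. Since $tdW\in\mathcal W$, applying (5) with $L=tdW_1$ gives
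$$(\underline D-o(1))d^2\le\|Z_S-tdW_2\|_F^2=d^2-2td\langle W,Z_S\rangle+t^2d^2\varrho(W)^2+o(d^2).$$
Therefore
$$\frac{\langle W,Z_S\rangle}{d}\le\min_{1/B\le t\le B}\frac{1-\underline D+t^2\varrho(W)^2}{2t}+o(1)\le\varrho(W)\sqrt{1-\underline D}+\frac1{2B}+o(1).$$
The constant $B$ can be taken arbitrarily large.

It remains to undo the whitening. We have $U_S^TV_S/\sqrt{|S|}=Z_S+E_SZ_S$, where $E_S=\Sigma_S^{1/2}-I$. Since $\Sigma_S\preceq\Sigma_{[n]}/\sigma$, equation (3) for the set $[n]$ gives $\|E_S\|_{op}=O(1)$ for all $S$. By Lemma B.1(a), Cauchy–Schwarz and (2),
$$\|E_S\|_F\le\|\Sigma_S-I\|_F\le\sqrt{\pi_*}\;d\log d=o(\sqrt d).$$
Given $u$, the quantity $\|E_SZ_S\|_F$ is thus an $O(1)$-Lipschitz function of $Z_S$, with mean at most $\sqrt d\,\|E_S\|_F=o(d)$. By (T1) and a union bound, it is $o(d)$ for all $S$. This proves (6). ∎

**Lemma B.3.** *Fix $\sigma\in(0,1]$ and $\varepsilon\in(0,1/2)$. There is a constant $c_\sigma>0$ such that w.h.p. $h\ge0$ and every matrix $W$ with $\|W\|_F=1$ satisfies:*

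- *(a) $\sum_{i\in S}h(Wv_i)\ge c_\sigma n\sqrt{\log k}$ whenever $|S|\ge\sigma n$.*
- *(b) $h(Wv_i)\ge(\varrho(W)-3\varepsilon)\sqrt{2\log k}$ for all but at most $\varepsilon n$ facts $i$.*

*Proof.* (a) For a small constant $c_1>0$ we have $Q(c_1\sqrt{\log k})>d^{-c/5}$. Lemma B.1(b) then gives $h(x)\ge c_1\sqrt{\log k}\,\|x\|$ for all $x$.

The same lemma shows that, for each unit vector $z$, at most $\sigma n/2$ keys have $|\langle z,v_i\rangle|<\sigma/4$. Hence $\sum_{i\in S}|\langle z,v_i\rangle|\ge\sigma^2n/8$. Let $s_a$ and $z_a$ be the singular values and right singular vectors of $W$. Since $\sum s_a^2=1$, Jensen's inequality gives $\|Wv\|\ge\sum_as_a^2|\langle z_a,v\rangle|$. Summing over $S$ proves (a).

(b) Condition on $u$ satisfying Lemma B.1. We first fix $W$ with $\varrho=\varrho(W)\ge\varepsilon$ and show that, for $v\sim\mathcal N(0,I_d)$ and large $d$,
$$\mathbb P_v\Big(h(Wv)<(1-\varepsilon)^2\varrho\sqrt{2\log k}\Big)\le e^{-\log^3d}.\tag{7}$$

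*Step 1: most competitors have full variance.* Let $A=W_2/\varrho$ and $a_j=A^Tu_j$. Then $\|A\|_F=1$ and $\|A\|_{op}^2\le1/(\varepsilon^2r)$. Lemma B.1(a) with $\Gamma=AA^T$ gives
$$\sum_j(\|a_j\|^2-1)^2\le\frac{d^2\log^2d}{\varepsilon^2r}=o(k).$$
So all but $o(k)$ indices satisfy $\|a_j\|\ge1-\varepsilon$.

*Step 2: removing the low-rank part.* Condition also on $W_1v$, which is independent of $Av$. By Lemma B.1(b) and Step 1, there is a set $J_0$ of at least $k/3$ indices with $\|a_j\|\ge1-\varepsilon$ and $\langle u_j,W_1v\rangle\ge0$. For these indices, $u_j^TWv\ge\varrho\langle a_j,v\rangle$.

*Step 3: many competitors are almost uncorrelated.* Let $\eta=\log^{-3}d$. Join two indices $j,l\in J_0$ if $\langle a_j,a_l\rangle\ge\eta\|a_j\|\|a_l\|$. Since $\langle a_j,a_l\rangle=\langle u_l,Aa_j\rangle$, every neighbor $l$ of $j$ satisfies
$$\Big\langle u_l,\frac{Aa_j}{\|Aa_j\|}\Big\rangle\ge\frac{\eta}{2\|A\|_{op}}\ge\frac{\eta\varepsilon\sqrt r}{2}.$$
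By Lemma B.1(c), every degree is at most $16d/(\eta^2\varepsilon^2r)=O(\log^7d)$. Greedy selection gives a set $J\subseteq J_0$ that contains no edge and has $|J|\ge k/\log^8d$.

*Step 4: the lower tail of their maximum.* The variables $X_j=\langle a_j,v\rangle/\|a_j\|$, for $j\in J$, are standard normal with correlations at most $\eta$. Compare them by (T3) with $\sqrt\eta\,\xi_0+\sqrt{1-\eta}\,\xi_j$, where the $\xi_j$ are independent standard normals. With $T=\sqrt{2\log k}$, for large $d$,
$$\begin{aligned}
\mathbb P\big(\max_{j\in J}X_j\le(1-\varepsilon)T\big)&\le\mathbb P\big(\sqrt\eta\,\xi_0\le-\varepsilon T/3\big)+\mathbb P\big(\max_{j\in J}\xi_j\le(1-\varepsilon/2)T\big)\\
&\le e^{-\varepsilon^2\log^4d/9}+e^{-k^{\varepsilon/2}}.
\end{aligned}$$
This proves (7).

*Step 5: all matrices at once.* Take a $d^{-2}$-net of the Frobenius unit sphere. Its size is $e^{O(d^2\log d)}=e^{O(n\log^2d)}$. The keys are independent. So for a net point with $\varrho\ge\varepsilon$, the event in (7) occurs for more than $\varepsilon n$ keys with probability at most $2^ne^{-\varepsilon n\log^3d}$. The union bound over the net tends to zero.

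For net points with $\varrho<\varepsilon$ we use $h\ge0$. Thus (b) holds on the net with $2\varepsilon$ in place of $3\varepsilon$. Moving to a general $W$ changes each score by at most $4/d$, and changes $\varrho$ by at most $d^{-2}$. ∎

## C Proof of Theorem 4.3

### C.1 The upper bound

Fix $\sigma\le1$ with $\sigma>(1-\underline D)/(2\alpha)$. Then $\beta:=\sqrt{\sigma(1-\underline D)/(2\alpha)}$ is smaller than $\sigma$.

Suppose that some $W\in\mathcal W$ of norm 1 recalls a set $S$ of $\lceil\sigma n\rceil$ facts. Let $H$ be the common value in (4), divided by $n\sqrt{2\log k}$. For any fixed small $\varepsilon>0$, Lemmas B.2 and B.3 give, w.h.p.,
$$\max\Big\{\frac{c_\sigma}{\sqrt2},\ \sigma\varrho(W)-4\varepsilon\Big\}\le H\le\beta\varrho(W)+\varepsilon .$$
The second lower bound forces $\varrho(W)\le5\varepsilon/(\sigma-\beta)$, and hence $H=O(\varepsilon)$. For small $\varepsilon$ this contradicts the first lower bound. So $\mathrm{Rec}(\mathcal W)<\sigma$ w.h.p.

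### C.2 The lower bound

Let the format be centered. We may assume $\kappa>0$. Fix $0<\sigma<\min\{1,\kappa/(2\alpha)\}$, and let $S$ consist of the first $\lceil\sigma n\rceil$ facts.

Let $X$ be the point of $\mathcal W$ nearest to $Z_S$, which is almost surely unique. Since $X$ is also the nearest point on its own ray, (T1) gives, w.h.p.,
$$\langle X,Z_S\rangle=\|X\|_F^2=\|Z_S\|_F^2-\mathrm{dist}^2(Z_S,\mathcal W)=(\kappa+o(1))d^2 .$$
Let $L$ be the top singular component of $X$, so that $\langle X,L\rangle=\|L\|_F^2=\|X\|_{op}^2$. Applying (5) with $B=2$ gives
$$(1-\kappa-o(1))d^2\le\|Z_S+L-X\|_F^2=(1-\kappa+o(1))d^2-\|X\|_{op}^2 .$$
Hence $W=X/\|X\|_F$ satisfies $\|W\|_{op}=o(1)$.

Now apply Lemma 3.1 to a fact $i\in S$. The signal term in (1) is $(\sqrt{\kappa/(\alpha\sigma)}+o(1))\sqrt{\log k}$, and $\kappa/(\alpha\sigma)>2$.

Given $W$ and $g_i$, the variables $u_j^TWg_i$ are $\mathcal N(0,\|Wg_i\|^2)$. Given $W$, the quantity $\|Wg_i\|^2$ has mean 1 and variance at most $2\|W\|_{op}^2=o(1)$. So w.h.p. the noise in the correct score is $o(\sqrt{\log k})$, and every competing score is at most $(1+o(1))\sqrt{2\log k}$.

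Thus fact $i$ is recalled with probability $1-o(1)$, uniformly in $i\in S$. Markov's inequality gives $\mathrm{Rec}(\mathcal W)\ge\sigma-o(1)$ w.h.p. ∎

## D Proof of Theorem 4.4

Write $\kappa=\kappa(q)$, and choose $\gamma\in(0,1)$ with $\sqrt{\kappa/\alpha}>\sqrt2+5\gamma$. Let $\theta>0$ be any sufficiently small constant. In particular we require $(1-\theta)\sqrt{\kappa/\alpha}>\sqrt2+4\gamma$.

Write $d=d_0+m$, where $\ell$ divides $d_0$ and $m=\theta d+O(1)$. Split $u_j=(u_j',u_j'')$ and $v_i=(v_i',v_i'')$ accordingly. All estimates below hold w.h.p., uniformly in $i$ and $j$.

### D.1 The main block

Form $Z=Z_{[n]}\in\mathbb R^{d_0\times d_0}$ from the primed vectors. Apply $q$ to each block of $Z$ to obtain a matrix $X$. Put $\nu=\|X\|_F$ and $W=X/\nu$.

By the law of large numbers, $\nu^2=(1+o(1))d_0^2\,\mathbb E\|q(z)\|^2/\ell$ and $\langle W,Z\rangle=(\sqrt\kappa+o(1))d_0$. The blocks of $X$ are independent, centered and bounded. Hoeffding's inequality on nets therefore gives $\|X\|_{op}=O(\sqrt d)$. Since $W$ is independent of the $u_j'$, (T1) gives $\max_j\|W^Tu_j'\|\le1+o(1)$.

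Let $s_{ij}=u_j'^TWv_i'$, and define the *deficit* of fact $i$ by
$$e_i=\Big(\max_{j\ne y_i}s_{ij}-s_{iy_i}+\gamma\sqrt{\log k}\Big)_+ .$$
Apply Lemma 3.1 in dimension $d_0$. The signal exceeds $(\sqrt2+4\gamma)\sqrt{\log k}$. Given $u'$ and $Z$, each noise term is centered Gaussian with variance at most $1+o(1)$. In particular, $\|e\|_\infty=O(\sqrt{\log d})$.

For $e_i$ to be positive, either the noise at $y_i$ is below $-\gamma\sqrt{\log k}$, or some other noise term exceeds $(\sqrt2+\gamma)\sqrt{\log k}$. This has conditional probability at most $k^{-\gamma^2/3}$. By Markov's inequality, at most $nk^{-\gamma^2/4}$ deficits are positive. Hence
$$\|e\|_2^2=O(d^{2-\gamma^2/4}).\tag{8}$$

### D.2 The correction

Define the $m\times m$ matrix
$$\Delta=\frac{\nu}{m^2}\sum_{p=1}^ne_p\,u_{y_p}''\,v_p''^T .$$
The pair $(\nu,e)$ is independent of the double-primed vectors, and we condition on it. Given $u''$, each entry of $\Delta$ is centered Gaussian with variance $\tilde O(\|e\|_2^2/d^2)$. By (8), all entries of $\Delta$ are $o(1)$.

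The contribution of $\Delta$ to the normalized scores is
$$\frac{u_j''^T\Delta v_i''}{\nu}=\frac1{m^2}\sum_pe_p\langle u_j'',u_{y_p}''\rangle\langle v_p'',v_i''\rangle .$$
By (T2), $\langle u_j'',u_l''\rangle=m\mathbf 1\{j=l\}+\tilde O(\sqrt d)$ and $\|v_i''\|^2=m+\tilde O(\sqrt d)$. So the term $p=i$ equals $e_i\mathbf 1\{j=y_i\}+o(1)$.

Given $u''$ and $v_i''$, the sum of the other terms is centered Gaussian. At most $d^{1-c}$ of them have $y_p=j$, so its variance is
$$\tilde O\Big(d^{-3}\big(d\,\|e\|_2^2+d^2\cdot d^{1-c}\big)\Big)=\tilde O\big(d^{-\gamma^2/4}+d^{-c}\big).$$
A union bound shows that all these sums are $o(1)$. Therefore, under $Y=\mathrm{diag}(X,\Delta)$, each correct score exceeds all its competitors by at least $\nu(\gamma\sqrt{\log k}-o(1))$.

### D.3 Rounding the correction

Every block of $Y$ outside $X$ has entries $o(1)$. After padding a truncated block with zeros, each such block lies in the convex hull of $\mathcal C$. Replace these blocks, independently, by random codewords with the same means. The result is a $\mathcal C$-matrix $Y+N$.

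The blocks of $N$ are independent, centered and bounded, and they lie in the last $m$ rows or columns. By Hoeffding's inequality, $u_j^TNv_i$ is sub-Gaussian with variance proxy at most
$$C_0\big(\|u_j''\|^2\|v_i\|^2+\|u_j\|^2\|v_i''\|^2\big)\le C_1\theta d^2,$$
where $C_0$ and $C_1$ depend only on $\mathcal C$. Hence $\max_{i,j}|u_j^TNv_i|\le C_2\,\nu\sqrt{\theta\log k}$, with $C_2$ independent of $\theta$.

If $C_2\sqrt\theta\le\gamma/4$, every margin remains positive, so $Y+N$ recalls all facts. Each step is a matrix operation or a linear program of constant size. ∎

## E Proofs of Theorems 4.1, 4.5 and 4.6

In each case we bound $\underline D$ from below for use in Theorem 4.3, and give a rule $q$ for Theorem 4.4. Below, $L$ is deterministic and all bounds are uniform in $L$.

### E.1 Quantization

Fix $K$ levels. The expected squared distance from $Z+L$ to the matrices with these levels is at least $D_Kd^2$, because translating the levels gives another set of $K$ levels.

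Now let the levels vary. W.h.p. $\max_{a,b}|Z_{ab}|\le d$. On this event, if a matrix is within distance $d$ of $Z+L$, each of its levels is within $2d$ of some entry of $L$. Rounding the levels to multiples of $1/d$ moves the matrix by at most 1 and leaves $d^{O(K)}$ choices of levels. By (T1) and a union bound over these choices, $\underline D\ge D_K$.

Let $q$ be an optimal $K$-level quantizer of $g$. Applying it entrywise shows that $\overline D\le D_K$, so the format is centered. By optimality, $q(g)=\mathbb E[g\mid q(g)]$. Hence $\mathbb Eq(g)=0$, the levels take both signs, and $\kappa(q)=1-D_K$. Theorems 4.3 and 4.4 now give the threshold $(1-D_K)/2$.

For $K=2$ the optimal quantizer is $\sqrt{2/\pi}\,\mathrm{sign}$ (Max, 1960). The multiples of sign matrices form a subset of the two-level format and attain the same error $1-2/\pi$. Their threshold is therefore $1/\pi$. ∎

### E.2 Sparsification

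If $W$ has at most $sd^2$ nonzero entries, then
$$\|Z+L-W\|_F^2\ge\sum_{a,b}\min\{(Z_{ab}+L_{ab})^2,\tau^2\}-\tau^2sd^2 .$$
For every real $x$, the variable $|g+x|$ stochastically dominates $|g|$. Taking expectations gives $\underline D\ge\mathbb E[g^2\mathbf 1\{|g|\le\tau\}]$. Keeping the $\lfloor sd^2\rfloor$ entries of $Z$ of largest magnitude attains this bound asymptotically. So the format is centered, with
$$\kappa=\mathbb E[g^2\mathbf 1\{|g|>\tau\}]=s+2\tau\varphi(\tau).$$

Suppose that $\alpha<\kappa/2$. Take $\tau'$ slightly larger than $\tau$. Approximate $g\mathbf 1\{|g|>\tau'\}$ in $L^2$ by an odd, finite-valued function $q$ that vanishes on $[-\tau',\tau']$, closely enough that $\kappa(q)>2\alpha$. In the matrix of Appendix D, the fraction of nonzero entries is at most $2Q(\tau')+2\theta+o(1)$. This is less than $s$ for small $\theta$. ∎

### E.3 The optimal format

We use the Gaussian rate–distortion theorem (Cover and Thomas, 2006). It states that every set of at most $2^{\rho p}$ points in $\mathbb R^p$ has expected squared distance at least $2^{-2\rho}p$ from a standard Gaussian vector. It also states that, for every $\varepsilon>0$ and all large $p$, some such set achieves $(2^{-2\rho}+\varepsilon)p$.

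For part 1, the set $\mathcal W-L$ is a union of at most $2^{Rd^2}$ half-lines. Its points of norm at most $3d$ have a 1-net of size $O(d)\,2^{Rd^2}$. By the rate–distortion bound and (T1), $Z$ is w.h.p. at distance at least $(2^{-R}-o(1))d$ from this net. Points of norm greater than $3d$ are w.h.p. farther than $d$ from $Z$. Hence $\underline D\ge2^{-2R}$, and Theorem 4.3 applies.

For part 2, choose $R'<R$ with $2^{-2R'}<1-2\alpha$. For large $\ell$, there is a set of at most $2^{R'\ell}$ points in $\mathbb R^\ell$ whose mean squared error per coordinate is below $1-2\alpha$. Let $\mathcal C$ consist of these points, their negatives, and the signed coordinate vectors.

The nearest-codeword rule $q$ is odd almost everywhere, so $\mathbb Eq(z)=0$. Its error per coordinate is below 1, so $\mathbb E\langle q(z),z\rangle>0$. Moreover,
$$1-\kappa(q)=\min_t\frac{\mathbb E\|z-tq(z)\|^2}{\ell}<1-2\alpha .$$
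Thus Theorem 4.4 applies. If $\ell$ is a large enough constant, then for all large $d$ the number of $\mathcal C$-matrices is at most $(2^{R'\ell+1}+2\ell)^{d\lceil d/\ell\rceil}\le2^{Rd^2}$. ∎
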